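# The worst-case cost of limiting open stacks in the cutting stock problem

Claude

*Autonomous unpublished manuscript*

This paper examines the material lost in one-dimensional cutting stock when at most $s$ stacks may be open at a time and orders may be interrupted $m$ times in all. For $s=1$ and large demands, the worst-case ratio is $1.691\ldots$, the reciprocal of the bound for the total-value greedy heuristic for the integer knapsack problem. For all $s$ and $m$, the worst-case relative excess for large demands is shown to be $\Theta(2^{-s})+(s+m)^{-1+o(1)}$. Thus the excess is $s^{-1+o(1)}$ without interruptions, and exponentially small in $s$ with enough of them. An approximation scheme, with an additive error proportional to the number of orders, is also given.

*cutting stock; open stacks; knapsack problem; approximation algorithms; worst-case performance*

## 1. Introduction

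The simplest way to fill an integer knapsack is to use a single item. Kohli and Krishnamurti [10] show that the first item chosen by their total-value greedy heuristic always yields at least $0.5913\ldots$ of the optimal value, and that this bound is tight. Because the integer knapsack problem generates the patterns of the cutting stock problem (Gilmore and Gomory [8]), their theorem has a second reading. A shop that cuts its orders one at a time uses, for large demands, at most $1.691\ldots$ times the minimum amount of material. The same constant governs next-fit-decreasing bin packing (Baker and Coffman [2]).

A shop must work in this way if it has room beside the machine for only one stack of pieces. Cutting stock with room for $s$ open stacks has been studied by Belov and Scheithauer [4], Yanasse and Pinto Lamosa [16], and Arbib, Marinelli and Ventura [1], who give models, heuristics and computational results. The interruption of unfinished orders was considered by Dyson and Gregory [5]. Minimizing the number of open stacks is NP-hard even when the patterns are given (Linhares and Yanasse [12]). To our knowledge, the rate at which the worst-case loss falls as $s$ grows has not been determined.

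This paper determines that rate, together with the trade-off between stacks and interruptions. Let $r(s,m)$ be the worst-case ratio, for large demands, between the material needed with $s$ open stacks and $m$ interruptions and the material needed without restriction. Let $R_s$ be the worst-case ratio between the optimum of an integer knapsack problem and its best solution with at most $s$ different items. With $M=s+m$, logarithms to base 2, and an absolute constant $c$, we show that

$$\max\left\{R_s-1,\ \frac{2^{-21-5\sqrt{\log(16s)}}}{M}\right\}\ \le\ r(s,m)-1\ \le\ R_s-1+\frac{c\log^2(2M)}{M},$$

and that $R_s-1$ lies between $1/(2^{s+1}-2)$ and $1/(2^s-1)$.

Limiting the number of orders in each pattern is therefore exponentially cheap, but limiting the number of open stacks is not. To guarantee an excess of at most $\varepsilon$ without interruptions, $\varepsilon^{-1+o(1)}$ stacks are necessary and sufficient. All but $\log(1/\varepsilon)+O(1)$ of them can be replaced by $\varepsilon^{-1+o(1)}$ interruptions. If each order is a vanishing share of the total, no interruptions are needed to approach the knapsack ratio $R_s$. We also show how to come within a factor $1+\varepsilon$, plus $O(n)$ rolls for $n$ orders, of the best plan for any given $s$ and $m$.

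Several tools are borrowed. The upper bound uses the grouping of Fernandez de la Vega and Lueker [7] and Karmarkar and Karp [9]. The bound on $R_s$ uses the exchange argument of Eisenbrand and Shmonin [6], from which Kuhlmann, Oertel and Weismantel [11] obtain a similar exponential decay for sparse approximation in semigroups. The worst-case example encodes a high-dimensional grid by Behrend's [3] method of digits and squared norms, with the quadratic term made infinitesimal, as in Strassen's [15] degenerations. Approximation schemes are known when only the number of classes in each bin is limited (Shachnai and Tamir [14]), a restriction that does not involve the cutting sequence.

## 2. Open stacks and the integer knapsack problem

Let the rolls have unit length. Problem P consists of $n$ orders, where order $i$ calls for $q_i\ge1$ pieces of length $w_i\in(0,1]$. Different orders may have the same length. Let $W=\sum_i q_iw_i$.

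A *plan* is a sequence of rolls that produces the pieces ordered, with total length at most 1 cut from each roll. Each piece is put on a stack. A stack holds pieces of one order, and is open from the roll that gives its first piece through the roll that gives its last. An *$(s,m)$-plan* has at most $s\ge1$ stacks open at any roll and at most $n+m$ stacks in all. The usual open-stack constraint is the case $m=0$.

Let $Z(s,m)$ denote the least number of rolls in an $(s,m)$-plan, and $Z$ the least number in any plan. Then $W\le Z\le Z(s,m)$. Let a subscript $t$ indicate that all demands are multiplied by $t$, and define

$$r(s,m)=\sup_{\mathrm P}\ \limsup_{t\to\infty}\ \frac{Z_t(s,m)}{Z_t}.$$

Observe that $\lfloor 1/w\rfloor\ge 1/(2w)$ for $0<w\le1$. Hence pieces of total length $U$ that belong to $j$ orders can be cut one order at a time, with one open stack, from at most $2U+j$ rolls. We call this cutting them *separately*. In particular, $Z(1,0)\le 2Z+n$.

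Consider an integer knapsack problem with positive weights, non-negative values and optimal value $V>0$. Let $V_s$ be the best value attainable with at most $s$ different items, and let $R_s$ be the supremum of $V/V_s$ over all such problems. The theorem of [10], whose proof uses only the first greedy item, states that $R_1=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots$.

**Lemma 1.** $\displaystyle \frac1{2^{s+1}-2}\le R_s-1\le\frac1{2^s-1}$.

**Proof.** Let $x$ be a feasible solution with value $U$ and $j>s$ different items. Give each subset of these items the weight and value that it contributes to $x$. Two of the $2^j$ subsets have values differing by at most $U/(2^j-1)$. Remove their common items and call the results $A$ and $B$, where $A$ is at least as heavy as $B$. Then $A$ is not empty.

Delete the items of $A$ from $x$, and double the number of units of each item of $B$. The new solution is feasible, has fewer different items, and keeps at least the fraction $(2^j-2)/(2^j-1)$ of the value. Repeating this step from an optimal solution gives

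$$\frac{V_s}{V}\ge\prod_{j>s}\frac{2(2^{j-1}-1)}{2^j-1}=1-2^{-s}.$$

For the lower bound, let item $j$, $0\le j\le s$, have value $2^j$ and weight $2^j+1/(s+2)$. Let the capacity be the sum of these weights, so that $V\ge 2^{s+1}-1$. A feasible solution with value at least $2^{s+1}-1$ has exactly this value and at most $s+1$ units. The only way to write $2^{s+1}-1$ as a sum of at most $s+1$ powers of two is its binary expansion. Hence $V_s\le2^{s+1}-2$. $\square$

**Lemma 2.** $r(s,m)\ge R_s$, with equality if $s=1$.

**Proof.** Take a knapsack problem with unit capacity and optimal solution $x$. For each item with $x_i>0$, order $tx_i$ pieces whose length is the weight of the item. Then $Z_t\le t$. A roll of an $(s,m)$-plan contains at most $s$ orders, and so has knapsack value at most $V_s$. Thus $Z_t(s,m)\ge tV/V_s$.

For $s=1$, give a piece of order $i$ the value $v_i=1/\lfloor1/w_i\rfloor$. Then $V_1=1$, so every roll has value at most $R_1$. Hence $Z(1,0)\le\sum_iq_iv_i+n\le R_1Z+n$. $\square$

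## 3. The grouping heuristic

The heuristic has positive integer parameters $g$, $K$ and $\sigma$. Let $\delta=2^{-K}$.

**Step 1 (gluing).** Call order $i$ *short* if $w_i\le\delta$. Replace its pieces by $\lceil q_i/b_i\rceil$ blocks of $b_i=\lfloor2\delta/w_i\rfloor$ pieces each. A block has length in $(\delta,2\delta]$. Let Problem P\* denote the result, in which blocks count as pieces, and let a star mark its data. An $(s,m)$-plan for P\* gives one for P with no more rolls.

**Lemma 3.** (i) $Z^*\le(1+4\delta)Z+3n$.

(ii) $Z^*(s,m)\le(1+4s\delta)Z(s,m)+3n$.

**Proof.** The total length of the blocks exceeds that of the short pieces by at most $2\delta n$.

(i) Remove the short pieces from an optimal plan. Refill the freed length of each roll with blocks until the next block does not fit. The blocks left over have total length at most $2\delta(Z+n)$. Cut them separately.

(ii) Take an optimal $(s,m)$-plan. Wherever a roll sends $a$ pieces of short order $i$ to a stack, replace them by $\lfloor a/b_i\rfloor$ blocks. The missing blocks have total length at most $2\delta(sZ(s,m)+n)$. Cut those of each order separately, directly after a roll that contained the order, using the same stack. Every stack open at an inserted roll was open at the preceding original roll, so the result is an $(s,m)$-plan. $\square$

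**Step 2 (grouping).** Each length in P\* lies in one of the $K$ ranges $(2^{-k-1},2^{-k}]$, $0\le k<K$. Consider a range with $N$ pieces, and let $h=\lfloor N/g\rfloor$. Scan its orders from the longest pieces to the shortest. Add each order to the current *class* if the class then has at most $h$ pieces, and otherwise start a new class with it.

A class thus has at most $h$ pieces or is a single order. Two consecutive classes together have more than $N/g$ pieces, so a range has fewer than $2g$ classes. The total number $D$ of classes satisfies $D\le\min\{n,2gK\}$.

For each piece, require one *place* of its class. The length of a place is the shortest length in its class. A *pattern* is a collection of places with total length at most 1. Its *width* is the number of classes it uses.

**Step 3 (patterns).** Solve the linear program that supplies the required places with the fewest rolls, using patterns of width at most $\sigma$. Let $L_\sigma$ be its value. A basic optimal solution uses at most $D$ patterns. Round their frequencies up, and arrange the rolls in at most $D$ *runs*, one for each pattern. There are at most $L_\sigma+n$ rolls.

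An optimal plan for P\* supplies the required places with $Z^*$ patterns. Hence $L_\sigma\le Z^*$ if the width restriction excludes no pattern. In general,

$$L_\sigma\le R_\sigma Z^*. \tag{1}$$

To see this, give the places their optimal dual values. A pattern of width at most $\sigma$ has value at most 1, so every pattern has value at most $R_\sigma$. The required places have total value $L_\sigma$, and (1) follows.

**Step 4 (filling).** In each range, number the pieces $1,\ldots,N$ in the order of Step 2. Set aside pieces $1,\ldots,h$, and assign piece $j+h$ to the class that originally contained piece $j$. It fits in a place of that class, since either the class is a single order or its last piece has number less than $j+h$.

The pieces assigned to a class are consecutive and form its *queue*. Fill the places of each class from its queue, roll by roll, leaving surplus places empty. List the pieces roll by roll, keeping the order within each queue. Begin a new roll just before each piece that is the first of its order in its queue. Finally, cut the pieces set aside separately, and regard them as one further queue and run.

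**Lemma 4.** *Suppose Step 4 is applied to $T$ rolls that supply the required places. Then it uses at most $T+4W^*/g+3n$ rolls. There are at most $n+D$ pairs consisting of an order and a queue that contains some of its pieces. The orders of any one queue occupy disjoint intervals of rolls.*

**Proof.** The numbered lists are divided into queues at no more than $D$ points. This gives the bound on the number of pairs. Each pair causes at most one new roll to be begun, which adds at most $2n$ rolls and makes the intervals disjoint.

The pieces set aside in range $k$ have total length at most $2^{-k}N/g$, while all the pieces in that range have total length at least $2^{-k-1}N$. Hence the pieces set aside have total length at most $2W^*/g$, and need at most $4W^*/g+n$ rolls. $\square$

The pieces can now be stacked in either of two ways.

*Rule A.* Take $\sigma=D$ and give each order one stack. At most $D$ orders belong to more than one queue. Of the remaining orders, at most $D$ are open at any roll, by Lemma 4. Thus at most $2D$ stacks are open, and

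$$Z^*(s,0)\le(1+4/g)Z^*+4n\qquad\text{if } s\ge4gK. \tag{2}$$

*Rule B.* Use a different stack for each combination of order, queue and run. Then at most $\sigma$ stacks are open at any roll. A stack can fail to be the last for its order and queue only if its order is the last one drawn from that queue in that run. This happens at most $\sigma$ times in each of the first $D$ runs. There are therefore at most $n+(\sigma+1)D$ stacks, and by (1),

$$Z^*(s,m)\le(R_\sigma+4/g)Z^*+4n\qquad\text{if } s\ge\sigma \text{ and } m\ge4gK\sigma. \tag{3}$$

**Theorem 5.** *There is an absolute constant $c$ such that, for every Problem P and all $s\ge1$ and $m\ge0$, with $M=s+m$:*

(i) $Z(s,0)\le\big(1+c\log(2s)/s\big)Z+cn$;

(ii) $Z(s,m)\le\big(R_s+c\log^2(2M)/M\big)Z+cn$;

(iii) $Z(s,m)\le(1+c/M)Z+cn$, *provided that $s\ge3$ and every length exceeds $1/4$.*

**Proof.** If a value of $g$ chosen below is zero, the corresponding claim follows from $Z(1,0)\le2Z+n$ for large enough $c$. We may therefore assume that $g\ge1$.

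(i) Take $K=\lceil\log(2s)\rceil$ and $g=\lfloor s/(4K)\rfloor$. Apply (2) and Lemma 3(i).

(ii) If $s\ge m$, use (i). Otherwise take $K=\lceil\log(2M)\rceil$, $\sigma=\min\{s,K\}$ and $g=\lfloor m/(4K^2)\rfloor$. By Lemma 1, $R_\sigma\le R_s+2\delta$. Apply (3) and Lemma 3(i), noting that $\delta\le1/(2M)$ and $m>M/2$.

(iii) Take $K=2$, so that P\* is P. If $s\ge m$, apply (2) with $g=\lfloor s/8\rfloor$. Otherwise use Rule B with $\sigma=3$ and $g=\lfloor m/24\rfloor$. Every pattern has width at most 3, so $R_\sigma$ can be replaced by 1 in (3). $\square$

Interruptions can be dispensed with when no order is a large part of the job.

**Corollary 6.** *If $q_iw_i\le\mu W$ for every $i$, where $0<\mu\le1$, then*

$$Z(s,0)\le\big(R_s+O(\sqrt\mu\,\log(2/\mu))\big)Z+O(n),$$

*with absolute implied constants. For no $\mu$ is the worst-case ratio for large demands less than $R_s$.*

**Proof.** Take an optimal $(s,m)$-plan with $m=\lceil\mu^{-1/2}\log(2/\mu)\rceil$. At most $m$ orders have more than one stack. Remove these orders and cut them separately at the end, using at most $2m\mu W+n$ more rolls. Now apply Theorem 5(ii). For the last claim, repeat each order in the first part of the proof of Lemma 2 at least $1/\mu$ times. $\square$

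## 4. A worst-case example

Lemma 2 accounts for the term $R_s-1$ in Theorem 5. We now show that the other term is also needed, up to a factor $M^{o(1)}$. The example has at most three pieces in any roll, so the knapsack restriction costs nothing when $s\ge3$.

Let $d\ge2$, $\ell\ge2$ and $Q\ge1$ be integers. Consider the graph with vertex set

$$X=\{0,\ldots,2\ell-1\}^d\times\{0,\ldots,Q-1\}\subset\mathbb Z^{d+1},$$

whose edge set $E$ joins points that differ by one unit in exactly one of the first $d$ coordinates and agree elsewhere. The graph consists of $Q$ disjoint $d$-dimensional grids, and

$$|X|=Q(2\ell)^d,\qquad |E|=d|X|\Big(1-\frac1{2\ell}\Big).$$

Let $H=Q(4\ell)^d$. Choose $\eta>0$ so that $\eta\|x\|^2\le1/4$ for all $x\in X$, where the norm is Euclidean. Define

$$\kappa(x)=\sum_{j=1}^{d+1}x_j(4\ell)^{j-1},\qquad \psi(x)=\kappa(x)+\eta\|x\|^2 .$$

Then $0\le\psi(x)<H$. No carries occur in the first $d$ digits when two values of $\kappa$ are added in base $4\ell$. Hence $\kappa(x)+\kappa(y)$ determines $x+y$. The orders are shown in Table 1, scaled so that a roll has length $40H$.

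**Table 1.** Worst-case example for a limited number of open stacks

| Order | Length | Range of length | Demand |
|---|---|---|---|
| vertex $x$ | $12H+\psi(x)$ | $[12H,13H)$ | $t\deg(x)$ |
| edge $\{x,y\}$ | $16H-\psi(x)-\psi(y)$ | $(14H,16H]$ | $t$ |

Call a roll *perfect* if it consists of one piece each of an edge $\{x,y\}$, the vertex $x$ and the vertex $y$. A perfect roll has no waste. Cutting $t$ of them for each edge meets all the demands, so $Z_t=t|E|$.

**Lemma 7.** *A roll that is not perfect wastes a length of at least $1/2$ for each edge piece that it contains.*

**Proof.** Four pieces do not fit in a roll. Neither do three pieces of which at least two are edge pieces. A roll with at most two pieces wastes at least $8H$.

It remains to consider a piece of the edge $\{x,y\}$ together with pieces of vertices $x'$ and $y'$, possibly equal. The waste is

$$\psi(x)+\psi(y)-\psi(x')-\psi(y')=I+\eta\big(\|x\|^2+\|y\|^2-\|x'\|^2-\|y'\|^2\big),$$

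where $I=\kappa(x)+\kappa(y)-\kappa(x')-\kappa(y')$ is an integer. The second term has absolute value at most $1/2$. As the waste is non-negative, $I\ge0$. If $I\ge1$, the waste is at least $1/2$.

If $I=0$, then $x'+y'=x+y$, and the parallelogram law shows that the waste equals

$$\tfrac\eta2\big(1-\|x'-y'\|^2\big).$$

Also, $x'-y'\equiv x-y \pmod 2$, so $x'-y'$ is odd in the coordinate in which $x$ and $y$ differ. Non-negative waste then forces $x'-y'=\pm(x-y)$. Hence $\{x',y'\}=\{x,y\}$, and the roll is perfect. $\square$

Call an edge *broken* in a plan if none of its pieces lies in a perfect roll.

**Lemma 8.** *If $\ell^{d-1}\ge16s$ and $|X|\ge16\ell m$, then every $(s,m)$-plan has at least $|E|/(4\ell)$ broken edges.*

**Proof.** Mark the vertices that have more than one stack. There are at most $m$ of them. List the other vertices in the order in which their stacks open, and divide the list into consecutive groups of $\ell^d$ vertices, the last possibly smaller.

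For each group after the first, consider the roll at which its first stack opens. Mark those vertices of earlier groups whose stacks are open at that roll. At most $m+s|X|/\ell^d$ vertices are now marked. Unmarked vertices in different groups are never open together. Thus an unbroken edge either has a marked end or lies within one group.

Let $S$ be the part of one group that lies in one grid. Let $S_j$ be its projection along coordinate $j$, for $1\le j\le d$. A line that meets $S$ in $a\ge1$ points contains at most $a-1$ edges within $S$. Hence $S$ spans at most $d|S|-\sum_j|S_j|$ edges.

The Loomis–Whitney inequality [13] states that $\prod_j|S_j|\ge|S|^{d-1}$ for a finite set $S\subset\mathbb Z^d$. By the inequality of the arithmetic and geometric means, and since $|S|\le\ell^d$,

$$\sum_j|S_j|\ge d|S|^{1-1/d}\ge d|S|/\ell .$$

At most $d|X|(1-1/\ell)$ edges therefore lie within groups. As each vertex has degree at most $2d$, the number of broken edges is at least

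$$|E|-d|X|\Big(1-\frac1\ell\Big)-2d\Big(m+\frac{s|X|}{\ell^d}\Big)
=d|X|\Big(\frac1{2\ell}-\frac{2m}{|X|}-\frac{2s}{\ell^d}\Big)\ge\frac{d|X|}{4\ell}\ge\frac{|E|}{4\ell}.\qquad\square$$

**Theorem 9.** *For all $s\ge1$ and $m\ge0$,*

$$r(s,m)\ge1+\frac{2^{-21-5\sqrt{\log(16s)}}}{s+m}.$$

*The bound holds even if all lengths lie between $0.3$ and $0.4$.*

**Proof.** Let $\lambda=\log(16s)$, and take

$$d=1+\lceil\sqrt\lambda\,\rceil,\qquad \ell=\big\lceil(16s)^{1/(d-1)}\big\rceil,\qquad Q=1+\Big\lfloor\frac{16\ell m}{(2\ell)^d}\Big\rfloor .$$

The hypotheses of Lemma 8 hold. Each broken edge has $t$ pieces, so by Lemma 7 an $(s,m)$-plan wastes a total length of at least $t|E|/(8\ell)$. The pieces themselves fill exactly $t|E|$ rolls of length $40H$. Hence, for every $t$,

$$\frac{Z_t(s,m)}{Z_t}\ge1+\frac1{320\,\ell H}.$$

Since $\ell\le2(16s)^{1/(d-1)}$, we have $\ell^{d-1}\le2^{d-1}\cdot16s$ and $\ell\le2^{1+\sqrt\lambda}$. Thus

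$$H\le(4\ell)^d+16\ell m\,2^d\le16\,\ell\,8^d(s+m).$$

As $d<\sqrt\lambda+2$,

$$320\,\ell H\le5120\,\ell^2\,8^d(s+m)<2^{21+5\sqrt\lambda}(s+m).\qquad\square$$

Lemmas 1 and 2 and Theorems 5 and 9 together give the bounds stated in the Introduction. Table 2 lists the principal cases.

**Table 2.** Worst-case relative excess for large demands

| Case | Lower bound | Upper bound |
|---|---|---|
| $s=1$ | $0.691\ldots$ | $0.691\ldots$ |
| $m=0$, $s\to\infty$ | $2^{-O(\sqrt{\log s})}/s$ | $O((\log s)/s)$ |
| $s$ fixed; limit as $m\to\infty$ or $\mu\to0$ | $R_s-1$ | $R_s-1$ |
| $s\ge3$ fixed, lengths above $1/4$, $m\to\infty$ | $\Omega(1/m)$ | $O(1/m)$ |

The knapsack bound concerns the contents of a single roll. The open-stack constraint also concerns the way in which orders are linked across rolls. With one stack there are no links, which is why the two bounds coincide for $s=1$. In the example each pattern is narrow, but the waste-free patterns link the orders into grids that cannot be swept with few open stacks.

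## 5. An approximation scheme

Theorem 5 compares a plan with the unrestricted optimum. A modification of the heuristic also comes close to the best $(s,m)$-plan. It uses the familiar device of setting aside a band of orders of intermediate size.

**Theorem 10.** *For every $\varepsilon\in(0,1]$, there is an algorithm that takes a rational Problem P and integers $s\ge1$ and $m\ge0$, and finds an $(s,m)$-plan with at most $(1+\varepsilon)Z(s,m)+cn$ rolls, where $c$ is an absolute constant. Its running time is a function of $\varepsilon$ times a polynomial in the length of the input. Demands are written in binary, and the plan is written as a list of groups of identical rolls.*

**Proof.** Let $g=\lceil16/\varepsilon\rceil$. If $s\ge4g\lceil\log g\rceil$, use Rule A with $K=\lceil\log g\rceil$. By (2) and Lemma 3(i), the plan has at most $(1+4/g)^2Z+O(n)$ rolls, which suffices.

Otherwise $s$ is bounded in terms of $\varepsilon$. Take $K=\lceil\log(gs)\rceil$, and form P\*.

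(i) *Classes.* Define the *share* of an order as its total length divided by $W^*$. Let

$$\theta=\frac1{g(s+1)(2gK+1)}.$$

For some $j$ with $0\le j<g$, the orders with shares in $(\theta^{j+1},\theta^j]$ have total share at most $1/g$. Call these orders *medium*. Call those with greater shares *large*, and the rest *small*.

Make each large order a class of its own, with its own pieces as its queue. Group the small orders as in Step 2, and leave the medium orders out. The number of classes now satisfies $D\le n$ and $D\le(2gK+1)\theta^{-j}$.

(ii) *Enumeration.* Consider sequences $(O_1,p_1),\ldots,(O_J,p_J)$ with $J\le D$, where $O_a$ is a set of large orders and $p_a$ is a pattern. An *interval* of a large order is a maximal set of consecutive indices $a$ for which it belongs to $O_a$. Call the sequence *admissible* if the following conditions hold.

- Every large order used by $p_a$ belongs to $O_a$.
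- For each $a$, $|O_a|$ plus the number of classes of small orders used by $p_a$ is at most $s$.
- The total number of intervals is at most $m$ plus the number of large orders.

For each admissible sequence, solve the linear program that supplies the required places with its patterns. Choose a sequence with the least value.

This value is at most $Z^*(s,m)$. To see this, take an optimal $(s,m)$-plan for P\* and delete the medium orders. For each roll, record its pattern and the set of large orders having an open stack. With one variable for each roll, the linear program has a solution of value $Z^*(s,m)$. It therefore has a basic solution, of no greater value, that uses at most $D$ rolls. Keep these rolls in their original order. The first two conditions hold for them. The third holds because a large order has no more intervals than it had stacks.

(iii) *The plan.* Round the frequencies up, take the runs in the order of the chosen sequence, and apply Step 4. Lemma 4 and its proof remain valid. Give each large order one stack for each interval in which it is cut, and stack the small orders by Rule B. At most $s$ stacks are open at any roll, and the large orders account for at most $m$ interruptions.

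As in the analysis of Rule B, at most $(s+1)D$ small orders have more than one stack. Their total share is at most $(s+1)D\theta^{j+1}\le1/g$. Remove them, and cut them and the medium orders separately at the end. The result is an $(s,m)$-plan. The number of its rolls is at most

$$Z^*(s,m)+\frac{8W^*}{g}+5n\le\Big(1+\frac8g\Big)Z^*(s,m)+5n .$$

By Lemma 3(ii), this is at most $(1+8/g)(1+4/g)Z(s,m)+O(n)$, and the coefficient of $Z(s,m)$ is at most $1+\varepsilon$.

(iv) *Running time.* In both cases, $D$ and $1/\delta$ are bounded in terms of $\varepsilon$. A pattern has fewer than $1/\delta$ places, so the numbers of patterns and sequences are also bounded in terms of $\varepsilon$. The contents of successive rolls change only at the end of a run or where an order begins or ends in a queue. The plan therefore consists of polynomially many groups of identical rolls, which can be computed by integer division. $\square$

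## 6. Conclusion

The bound for the total-value greedy heuristic is the first case of a general trade-off between material and open stacks. With more than one stack, the worst-case loss has two sources. One is the limit on the number of orders in a pattern, whose cost is given by the integer knapsack problem and falls exponentially. The other is the need to sequence the patterns, whose cost falls only about inversely with the number of stacks and interruptions. For large $s$ and no interruptions, the second dominates.

The results determine rates and not exact values. The bounds on $R_s-1$ differ by a factor of two, and those on $r(s,0)-1$ by a factor of $2^{O(\sqrt{\log s})}$. Since the latter factor arises from a construction of Behrend's type, it may be worth asking whether $s\,(r(s,0)-1)$ tends to zero. The exact value of $r(2,0)$ would be of practical interest, as would an approximation scheme whose additive error does not depend on the number of orders.
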